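# When Is a Single Threshold Optimal in Human-Sensor Quickest Detection?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Snow, Krishnamurthy and Sadler studied quickest detection of a change from the decisions of a human modeled by a Lindblad equation. Their main theorem states that the optimal policy has a single threshold. We determine which decision makers have this property. Among smooth choice rules with ordered actions, one explicit inequality guarantees a single threshold for all sensors, change time distributions, delay costs and sequences of agents, and no further rule can be added to this class. The class contains the original Lindblad agents and every two-action Lindblad agent with an arbitrary Hamiltonian. We also locate the threshold. For the original agents we characterize when it has a simple closed form, and we show that it undergoes a phase transition as the change rate $\varepsilon$ tends to zero. At a fixed false alarm probability, the optimal delay is asymptotic to an explicit constant times $\varepsilon^{-2/3}$, compared with $O(\log(1/\varepsilon))$ when the sensor is read directly. Finally, we prove that the cost and the threshold are monotone in the rationality parameter.

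**Index Terms.** Quickest change detection, quantum decision making, social learning, stochastic monotonicity, threshold policy.

## I. Introduction

This paper concerns a detector that must announce a change in a hidden state but sees only the decisions of humans who are advised by a sensor. In classical Bayesian quickest detection, it is optimal to stop when the posterior probability of a change crosses a threshold [2]. With a human in the loop this can fail: the detector may have to stop at one belief and continue at a larger one [3], [4]. Snow, Krishnamurthy and Sadler [1, Theorem 1] assert that the single threshold survives for the open quantum system model of Martínez-Martínez and Sánchez-Burillo [5]. We ask which property of the human is responsible, and where the threshold lies.

*Remark.* The proof in [1] deduces concavity of the value function from continuity of the action likelihoods in the belief. That step is not valid: Theorem 2(b) gives a smooth choice rule with at least three thresholds. The statement of [1, Theorem 1] is nevertheless true, and is a special case of our Theorem 1. Our proofs do not rely on it.

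### A. Detection from Human Decisions

At each time a sensor combines a measurement with the public belief and reports the posterior to a human, who chooses an action at random. The detector updates the public belief from this action, and then stops or continues. The likelihood of an action thus depends on the current belief, which is why the classical concavity argument does not apply.

### B. Context and Literature

*1) Detection with social learning.* Krishnamurthy [3] exhibited multiple thresholds for agents who maximize expected utility, and gave sufficient conditions on the model parameters for a single threshold. Anticipatory agents are treated in [4]. Deriving threshold policies from stochastic monotonicity is a standard method [3], [6].

Here that method requires the posterior after a fixed action to increase with the prior. For deterministic Bayesian agents, Smith, Sørensen and Tian [7] and Herrera and Hörner [8] obtain this *posterior monotonicity* from conditions on the signal distribution. Our condition is on the agent and covers every signal distribution. Slow learning from noisy actions, with a cube-root rate for a fixed Gaussian state, goes back to Vives [9].

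*2) Quantum decision theory.* The model in [1], [5] uses one particular Hamiltonian. The role of more general Hamiltonians is discussed in [10]. We compute steady states with the resolvent formula familiar from quantum walks with resetting [11]. The agents of [1] turn out to be noisy probability matchers; see [12] for probability matching in Bayesian networks of agents.

### C. Main Results and Outline

Section II describes the agents and Section III the detection problem. Section IV contains the following results.

1. *Single threshold for a general class of agents* (Theorem 1). The theorem of [1] assumes identical Lindblad agents, a fixed sensor, a geometric change time and a constant delay cost. We remove all four restrictions.
2. *The class is maximal* (Theorem 2). Admitting any further ordered agent makes Theorem 1 false.
3. *Location of the threshold* (Theorems 3 and 4). We give a closed form together with its exact range of validity, and sharp asymptotics for rare changes. The latter address the performance analysis left open in [1].
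4. *Rationality improves detection* (Theorem 5). This was suggested numerically in [1].

Section V revisits the Prisoner's Dilemma example. The proofs are in the Appendix.

## II. Models for Human Decision Making

The state is $x=2$ before the change and $x=1$ after it. A belief is identified with the probability it gives to state 1.

### A. Choice Rules

An *agent* with belief $\eta$ chooses action $a\in\{1,\dots,A\}$ with probability $\Gamma_a(\eta)$. Each $\Gamma_a$ is continuous on $[0,1]$, and is positive and $C^1$ on $(0,1)$. Actions that are never taken are discarded. In terms of the log-odds $\ell$, put
$$g_a(\ell)=\Gamma_a\Big(\frac{e^\ell}{1+e^\ell}\Big),\qquad h_a=g_a'/g_a .$$
We use two conditions.

**(A1)** The agent is *ordered*: each ratio $\Gamma_{a+1}/\Gamma_a$ is nondecreasing on $(0,1)$.

**(A2)** For all $a$ and all $\ell<\ell'$,
$$h_a(\ell)-h_a(\ell')\le\coth\frac{\ell'-\ell}{4}.$$

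Since $\coth>1$ on $(0,\infty)$, (A2) holds if each $h_a$ takes values in an interval of length one. Here are three examples.

- *Power rules.* Let $A=2$ and $\Gamma_2=\eta^k/(\eta^k+(1-\eta)^k)$ with $k>0$. Then $h_1=-kg_2$ and $h_2=kg_1$, so (A2) holds exactly when $k\le1$.
- *Softmax rules.* Let $\Gamma_a\propto\exp(b_a+c_a\eta)$ with $c_1\le\dots\le c_A$. Then $h_a=\eta(1-\eta)(c_a-\sum_jc_j\Gamma_j)$, so both conditions hold if $c_A-c_1\le4$.
- *Fractional-linear rules.* For probability vectors $W_1,W_2$ and $\nu>0$, let
$$\Gamma_a(\eta)=\frac{\nu\eta W_1(a)+(1-\eta)W_2(a)}{\nu\eta+1-\eta}.\tag{1}$$
Ordering the actions by $W_1(a)/W_2(a)$ gives (A1). Moreover
$$h_a(\ell)=\frac{\nu e^\ell W_1(a)}{W_2(a)+\nu e^\ell W_1(a)}-\frac{\nu e^\ell}{1+\nu e^\ell}$$
has constant sign and modulus at most one, so (A2) holds. We call the agent *affine* if $\nu=1$.

### B. Lindblad Agents

The psychological state is a density operator $\rho$ on $\mathbb C^2\otimes\mathbb C^A$, with $A\ge2$. Let $q=(q_{x,a})$ be its diagonal, with marginals $s_x=\sum_aq_{x,a}$ and $\Gamma_a=\sum_xq_{x,a}$. For positive utilities $u$, let $p_x(a)\propto u(a|x)^\lambda$, and write $(\eta_1,\eta_2)=(\eta,1-\eta)$. The cognitive matrix $C$ of [1], [5] is column stochastic, so the Lindblad equation of those papers reads
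$$\dot\rho=-i(1-\alpha)[H,\rho]+\alpha\big(\operatorname{diag}(Cq)-\rho\big),\qquad (Cq)_{x,a}=(1-\phi)s_xp_x(a)+\phi\,\eta_x\Gamma_a.\tag{2}$$
In [1], $H=I\otimes\mathbf 1\mathbf 1'$, the action is drawn from the steady state, and $\alpha$ measures rationality.

**Lemma 1.**

*(a) Let $H=I\otimes H_A$ with $H_A$ Hermitian, and fix the initial state. The action distribution at every time is affine in $\eta$. So is its limit, whenever the limit exists.*

*(b) Let $H=I\otimes\mathbf 1\mathbf 1'$, $\alpha\in(0,1]$ and $\phi\in(0,1)$. The steady-state agent is affine, with $W_x(a)=\beta p_x(a)+(1-\beta)/A$, where*
$$\beta=\frac{(1-c_\alpha)(1-\phi)}{1-(1-c_\alpha)\phi},\qquad c_\alpha=\frac{2A(1-\alpha)^2}{\alpha^2+A^2(1-\alpha)^2}.\tag{3}$$

*(c) Let $A=2$, $\alpha\in(0,1]$ and $\phi\in(0,1)$. For every Hermitian $H$, the stationary state is unique for $\eta\in(0,1)$, and its action distribution has the form (1).*

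*Proof.* See Appendix A. ∎

In case (c) we define the agent at $\eta=0,1$ by continuity. All these agents satisfy (A1) and (A2). Mixtures of affine agents are affine, so in case (a) each agent may also have independently drawn, unobserved parameters and deliberation time.

## III. Quickest Change Detection with Human Decision Makers

### A. Change Detection Protocol

The change time $\tau^0$ is almost surely finite. Its hazard rates are $\varepsilon_n=\mathbb P(\tau^0=n+1\mid\tau^0>n)$, taken to be one if $\mathbb P(\tau^0>n)=0$. The public belief is $\pi_n=\mathbb P(\tau^0\le n\mid a_1,\dots,a_n)$. One step of the protocol is as follows.

1. The predicted belief is $z=\pi_n+\varepsilon_n(1-\pi_n)$.
2. A sensor draws $y$ from a density $B_x$, where $x$ is the state at time $n+1$. It reports $\eta=zB_1(y)/\bar B_z(y)$, where $\bar B_z=zB_1+(1-z)B_2$.
3. The agent draws $a_{n+1}$ from $\Gamma(\eta)$.
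4. The detector sets $\pi_{n+1}=T(z,a_{n+1})$.

Writing $\mathbb E^z$ for expectation under $y\sim\bar B_z$, the action probabilities and the filter are
$$\sigma(z,a)=\mathbb E^z\Gamma_a(\eta),\qquad T(z,a)=\frac{\mathbb E^z[\eta\,\Gamma_a(\eta)]}{\sigma(z,a)}.$$
Equivalently, action $a$ multiplies the odds of $z$ by $R_1(z,a)/R_2(z,a)$, where $R_x(z,a)=\int\Gamma_a(\eta)B_x\,dy$. Define
$$KF(z)=\sum_a\sigma(z,a)F(T(z,a)),$$
omitting terms with $\sigma=0$. The densities and their reference measure $dy$ are arbitrary. The sensor and the agent may vary with time in a known way, and $K_n$ denotes the operator for agent $n$.

### B. Optimal Policy

Given $f>0$ and $d_n>0$, the detector chooses a stopping time $\tau$ to minimize
$$f\,\mathbb P(\tau<\tau^0)+\mathbb E\sum_{\tau^0\le n<\tau}d_n .$$
Let $V_n(\pi)$ be the optimal cost from time $n$, and let $U_n(\pi)=f(1-\pi)-V_n(\pi)$ be the saving over stopping at once. Bellman's equation is
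$$U_n=\max\{0,D_n\},\qquad D_n(\pi)=f\varepsilon_n(1-\pi)-d_n\pi+K_{n+1}U_{n+1}\big(\pi+\varepsilon_n(1-\pi)\big).\tag{4}$$
Stopping is optimal exactly where $D_n\le0$.

The problem is *stationary* if the sensor, the agent, $d_n=d$ and $\varepsilon_n=\varepsilon\in(0,1)$ do not depend on $n$. This is the setting of [1], where $\varepsilon=1-p$. Stopping times of finite cost are then integrable, and optional stopping gives
$$\mathbb E\pi_\tau-\pi_0=\varepsilon\,\mathbb E\sum_{n<\tau}(1-\pi_n).\tag{5}$$
Consequently
$$U(\pi_0)=(d+f\varepsilon)\sup_\tau\mathbb E\sum_{n<\tau}(\pi^\circ-\pi_n),\qquad \pi^\circ=\frac{f\varepsilon}{d+f\varepsilon},\tag{6}$$
and $D$ is given by the same formula with $\tau\ge1$.

## IV. Structure of the Quickest Detector

### A. Existence of a Single Threshold

**Theorem 1.** *Suppose that every agent satisfies (A1) and (A2). For any sensors, change time distribution and costs, there are numbers $\pi_n^*\in[0,1)$ such that stopping at time $n$ is optimal if and only if $\pi_n\ge\pi_n^*$. The rule $\tau^*=\inf\{n:\pi_n\ge\pi_n^*\}$ is optimal, and each $U_n$ is continuous and nonincreasing. In the stationary problem, $\pi_n^*=\pi^*$ does not depend on $n$.*

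*Proof.* See Appendix B. ∎

By Lemma 1(a), this contains [1, Theorem 1]. It also covers agents who act before reaching the steady state, two-action agents with any Hamiltonian, and sequences that mix quantum and classical agents.

### B. Necessity of the Condition

**Theorem 2.**

*(a) Suppose an ordered agent violates (A2). Then there is a problem with binary sensors, in which this agent is followed by an agent satisfying (A1) and (A2), such that $D_0(z)<0<D_0(z')$ for some $z<z'$.*

*(b) For every $\gamma>0$ there is an ordered two-action agent with $g_a\in C^\infty$ and $|h_a(\ell)-h_a(\ell')|\le1+\gamma$ for all $a,\ell,\ell'$, and a stationary problem with this agent whose optimal policy has at least three thresholds.*

*Proof.* See Appendix C. ∎

Thus an ordered agent can be admitted to Theorem 1 if and only if it satisfies (A2). Among power rules, probability matching ($k=1$) is the last admissible one. Part (b) shows that, even for stationary problems, the right side of (A2) cannot be multiplied by any constant larger than one.

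### C. Location of the Threshold

In the rest of this section the problem is stationary. For an affine agent, define
$$\chi_B=\int\frac{(B_1-B_2)^2}{B_2}\,dy,\qquad\chi_W=\sum_a\frac{(W_1(a)-W_2(a))^2}{W_2(a)}.$$

**Theorem 3.** *Assume (A1) and (A2), and let $z^\circ=\pi^\circ+\varepsilon(1-\pi^\circ)$. Then $\pi^*\ge\pi^\circ$, with equality if and only if $T(z^\circ,a)\ge\pi^\circ$ whenever $\sigma(z^\circ,a)>0$. For an affine agent, equality holds under either of the conditions*
$$\varepsilon\,\chi_B\,(1+f/d)^2\le1,\qquad\qquad\min_a\frac{W_1(a)}{W_2(a)}\ge1-\varepsilon.\tag{7}$$

*Proof.* See Appendix D. ∎

This identifies when the problem falls into the monotone case of optimal stopping [13]. Under the first condition in (7), the threshold does not depend on the psychological parameters at all. They start to matter when false alarms are more expensive. To describe that regime, put
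$$\kappa=\frac{2}{3\chi_B^2\chi_W},\qquad\psi(t)=\int_0^\infty\big(t^{-3}+\xi/\kappa\big)^{-1/3}e^{-\xi}\,d\xi .$$
The function $\psi$ increases strictly from $\psi(0)=0$ to
$$m=\kappa^{1/3}\int_0^\infty\xi^{-1/3}e^{-\xi}\,d\xi\approx1.354\,\kappa^{1/3}.$$

**Theorem 4.** *Fix a sensor with $0<\chi_B<\infty$ and an affine agent with strictly positive $W_1\ne W_2$. Let $\varepsilon\to0$. In (a)–(c), suppose that $\varepsilon^{2/3}f/d\to\theta\in(0,\infty)$.*

*(a) If $\theta<m$, then $\pi^*\sim\psi^{-1}(\theta)\,\varepsilon^{1/3}$.*

*(b) If $\theta>m$, then $\pi^*\to1$.*

*(c) The optimal cost satisfies $V(0)\sim d\,\min\{\theta,m\}\,\varepsilon^{-2/3}$.*

*(d) For $\pi_0=0$ and fixed $\zeta\in(0,1)$,*
$$\inf\big\{\mathbb E(\tau-\tau^0)^+:\ \mathbb P(\tau<\tau^0)\le\zeta\big\}\sim(1-\zeta)\,m\,\varepsilon^{-2/3}.$$

*Proof.* See Appendix E. ∎

The threshold therefore moves from near zero to near one as $f/d$ passes $m\varepsilon^{-2/3}$.

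Part (d) quantifies [1, Theorem 2], which says that the human cannot reduce the cost. If the detector reads the sensor directly, its log-odds after the change dominate $\log\varepsilon$ plus a random walk with positive drift, so the delay is $O(\log(1/\varepsilon))$. The human makes the delay polynomial. The reason is that an action moves a small belief $z$ by only $O(z^2)$.

### D. Dependence on Rationality

**Theorem 5.** *For every fractional-linear agent, $V$ is concave. For the agents of Lemma 1(b), increasing $\alpha$ or decreasing $\phi$ weakly decreases $V(\pi)$ for every $\pi$, and weakly increases $\pi^*$.*

*Proof.* See Appendix F. ∎

The comparison holds for every $\lambda$, utility, sensor and cost.

## V. Prisoner's Dilemma Example

The example in [1, Section V-A] has $(\alpha,\lambda,\phi)=(0.812,10.495,0.9)$ and $\varepsilon=0.05$. The payoffs for cooperating and defecting are $(20,25)$ in state 1 and $(5,10)$ in state 2. Formula (3) gives $c_\alpha\approx0.1766$ and $\beta\approx0.3180$, so the defection probabilities are $W_1\approx0.6311$ and $W_2\approx0.6588$.

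Hence $\min_aW_1(a)/W_2(a)\approx0.958>1-\varepsilon$. By Theorem 3, $\pi^*=f/(f+20d)$ for every sensor. For $f=5$ and $d=1$ this is exactly $0.2$, which differs from the value $0.834$ obtained numerically in [1].

## VI. Conclusion

For ordered agents, (A2) describes a maximal class on which a single threshold is always optimal. The Lindblad agents of [1] belong to it because they are affine, and the same fact determines their threshold and delay.

Three questions remain. We have not shown that (A1) is necessary. A particular agent that violates (A2) may still have a single threshold in every stationary problem. Arbitrary Hamiltonians are covered only for two actions.

## Appendix: Proofs

### A. Proof of Lemma 1

(a) The Hamiltonian commutes with the projectors onto the two states of nature, so (2) gives $\dot s_x=\alpha\phi(\eta_x-s_x)$. Thus $s_x(t)$ is affine in $\eta$. The partial trace $\bar\rho$ of $\rho$ over the first factor has diagonal $\Gamma$ and satisfies
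$$\dot{\bar\rho}=-i(1-\alpha)[H_A,\bar\rho]+\alpha\Big(\operatorname{diag}\big((1-\phi)(s_1p_1+s_2p_2)+\phi\Gamma\big)-\bar\rho\Big).$$
This is a linear equation in which $\eta$ enters only through an affine forcing term. Its solution is therefore affine in $\eta$.

For (b) and (c), let $E_t=e^{-i(1-\alpha)Ht}$. Inverting the map $\rho\mapsto\alpha\rho+i(1-\alpha)[H,\rho]$ shows that $\rho$ is stationary if and only if
$$\rho=\int_0^\infty\alpha e^{-\alpha t}E_t\operatorname{diag}(Cq)E_t^\dagger\,dt.$$
Stationary states thus correspond to probability vectors $q$ satisfying
$$q=MCq,\qquad M_{jk}=\int_0^\infty\alpha e^{-\alpha t}|(E_t)_{jk}|^2dt.\tag{8}$$
The matrix $M$ is doubly stochastic, has a positive diagonal, and does not depend on $\eta$.

(b) Here $E_t=I\otimes\big(I+(e^{-iA(1-\alpha)t}-1)\mathbf 1\mathbf 1'/A\big)$. Integration gives $M=I\otimes((1-c_\alpha)I+c_\alpha\mathbf 1\mathbf 1'/A)$. Stationarity forces $s_x=\eta_x$. Summing (8) over $x$ gives
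$$\Gamma=(1-c_\alpha)\big[(1-\phi)(\eta_1p_1+\eta_2p_2)+\phi\Gamma\big]+c_\alpha\mathbf 1/A,$$
and (3) follows.

(c) For $0<\eta<1$, the matrices $C$ and $MC$ are irreducible. So (8) has exactly one real solution of total mass one.

By (2), $Cq$ depends on such a vector $q$ only through $s_1$ and $\Gamma_1$. Taking these two marginals in (8) gives a system in $\mathbb R^2$,
$$s_1\mathbf b+\Gamma_1\mathbf c(\eta)=\mathbf e(\eta),$$
where $\mathbf b$ is constant and $\mathbf c,\mathbf e$ are affine. Each real solution of this system, substituted into the right side of (8), gives a solution of (8) of mass one with these marginals. The system therefore has a unique solution, and
$$\Gamma_1=\frac{\det(\mathbf b,\mathbf e(\eta))}{\det(\mathbf b,\mathbf c(\eta))}=\frac{N(\eta)}{Q(\eta)},$$
with $N,Q$ affine. After a common change of sign, $Q>0$ on $(0,1)$ and $0\le N\le Q$ on $[0,1]$. If $Q$ vanishes at an endpoint, then so does $N$, and $\Gamma_1$ is constant. Otherwise (1) holds with $\nu=Q(1)/Q(0)$. ∎

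### B. Proof of Theorem 1

Call a sensor *bounded* if $\log(B_1/B_2)$ is bounded. The following lemma is the source of (A2).

**Lemma 2.** *If (A2) holds for action $a$, then $T(\cdot,a)$ is nondecreasing on $(0,1)$ for every bounded sensor. If it fails for $a$, then $\partial_zT(z,a)<0$ for some bounded binary sensor and some $z\in(0,1)$.*

*Proof.* Write $g=g_a$ and $h=h_a$. Let $s$ and $t$ be the log-odds of $z$ and $T(z,a)$. The agent's log-odds are $\ell=s+\log(B_1/B_2)$, and
$$e^t=\frac{\int e^\ell g(\ell)B_2\,dy}{\int g(\ell)B_2\,dy}.$$
Let $Q$ be the probability measure proportional to $g(\ell)B_2\,dy$, and put $Z=e^{\ell-t}$. Then $\mathbb E_QZ=1$, and differentiation gives
$$\frac{dt}{ds}=1-\mathbb E_Q[(1-Z)h(\ell)].\tag{9}$$

Let $c=\mathbb E_Q(1-Z)^+=\mathbb E_Q(Z-1)^+$. If $c=0$, the derivative is one. Otherwise take an independent copy $(\ell',Z')$. Then
$$c\,\mathbb E_Q[(1-Z)h(\ell)]=\mathbb E\big[(1-Z)^+(Z'-1)^+\big(h(\ell)-h(\ell')\big)\big].\tag{10}$$
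On the event $Z<1<Z'$ we have
$$(1-Z)(Z'-1)=(\sqrt{Z'}-\sqrt Z)^2-(1-\sqrt{ZZ'})^2,\qquad\coth\frac{\ell'-\ell}4=\frac{\sqrt{Z'}+\sqrt Z}{\sqrt{Z'}-\sqrt Z}.$$
By (A2), the integrand in (10) is at most $Z'-Z=(Z'-1)+(1-Z)$ on this event. So (10) is at most $c\,Q(Z<1)+c\,Q(Z>1)\le c$, and (9) is nonnegative.

Conversely, suppose that (A2) fails at $\ell_1<\ell_2$. Put $t=(\ell_1+\ell_2)/2$, and choose $Q$ on $\{1,2\}$ with $\sum_iQ(i)e^{\ell_i-t}=1$. Define
$$B_2(i)\propto\frac{Q(i)}{g(\ell_i)},\qquad e^s=\sum_iB_2(i)e^{\ell_i},\qquad B_1(i)=B_2(i)e^{\ell_i-s}.$$
This sensor and this $s$ produce the given $\ell_i$, $Q$ and $t$. A direct calculation gives $c=\tanh((\ell_2-\ell_1)/4)$. Hence (9) equals $1-c\,(h(\ell_1)-h(\ell_2))<0$. ∎

**Lemma 3.** *Under (A1), $T(z,a)$ is nondecreasing in $a$. Under (A1) and (A2), for every sensor, $K$ preserves the class of continuous nonincreasing functions on $[0,1]$.*

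*Proof.* Let $a<b$, and let $\eta,\eta'$ be independent copies under $\mathbb E^z$. By (A1),
$$2\sigma(z,a)\sigma(z,b)\big(T(z,b)-T(z,a)\big)=\mathbb E\big[(\eta'-\eta)\big(\Gamma_b(\eta')\Gamma_a(\eta)-\Gamma_b(\eta)\Gamma_a(\eta')\big)\big]\ge0.$$
This proves the first claim.

For the second, first take a bounded sensor. By (A1), $G_j=\sum_{a\ge j}\Gamma_a$ is nondecreasing. Hence $P_x(z)=\int G_j(\eta)B_x\,dy$ is nondecreasing in $z$, and
$$P_1-P_2=\int\big(G_j(\eta)-G_j(z)\big)(B_1-B_2)\,dy\ge0.$$
It follows that $\sum_{a\ge j}\sigma(z,a)=zP_1+(1-z)P_2$ is nondecreasing in $z$. For nonincreasing $F$ and $0<z<z'<1$, Lemma 2 and then this stochastic ordering give
$$KF(z')\le\sum_a\sigma(z',a)F(T(z,a))\le KF(z).$$

For a general sensor, let $B_x^\delta=(1-\delta)B_x+\delta B_{3-x}$, which is bounded for $0<\delta\le1/2$. By dominated convergence, $\sigma$ and $\sigma T$ are jointly continuous in $(z,\delta)\in[0,1]\times[0,1/2]$. So is $KF$ when $F$ is continuous. Let $\delta\to0$. ∎

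*Proof of Theorem 1.* Force stopping by time $N$. The resulting functions $U_n^N$ satisfy (4), with $U_N^N=0$. By Lemma 3 and backward induction, they are continuous and nonincreasing.

Replacing $\tau$ by $\tau\wedge N$ does not increase the delay, and creates a false alarm only if $\tau^0>N$. Therefore
$$0\le U_n-U_n^N\le f\prod_{k=n}^{N-1}(1-\varepsilon_k)\longrightarrow0.$$
So $U_n$ is continuous and nonincreasing, and satisfies (4). It follows that $D_n$ is continuous and strictly decreasing, with $D_n(0)\ge0$ and $D_n(1)=-d_n<0$. Let $\pi_n^*$ be its unique zero.

By (4), the process $\sum_{k<n}d_k\pi_k+V_n(\pi_n)$ stopped at $\tau^*$ is a martingale. Since $V_n\ge0$, letting $n\to\infty$ shows that the cost of $\tau^*$ is at most $V_0(\pi_0)$. In the stationary problem, $D_n$ does not depend on $n$. ∎

### C. Proof of Theorem 2

(a) Let (A2) fail for action $a$. Give the first agent the sensor of Lemma 2, and take $z$ from that lemma. Choose $z'>z$ so close to $z$ that $T(z',a)<T(z,a)$ and
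$$\frac{1-z}{z}\sum_{b<a}R_2(z,b)<\frac{1-z'}{z'}\sum_{b\le a}R_2(z',b).\tag{11}$$
Let $r_-<r_+$ be the odds of $T(z',a)$ and $T(z,a)$. Choose $f>1$ close to one, and a $C^1$ function $w$ such that
$$w=1\text{ on }(0,r_-],\qquad w=f\text{ on }[r_+,\infty),\qquad0\le rw'(r)/w(r)\le1.$$

For a large number $\nu$, define the second agent, with two actions, by $g_2/g_1=e^\ell/w(e^\ell/\nu)$. The logarithmic derivative $k(\ell)$ of this ratio lies in $[0,1]$. Since $h_1=-kg_2$ and $h_2=kg_1$, this agent satisfies (A1) and (A2). Give it the sensor $B_1=(1,0)$, $B_2=(1/\nu,1-1/\nu)$. Set
$$\varepsilon_0=\varepsilon_1=0,\qquad\varepsilon_2=1,\qquad d_1=1/\nu,\qquad d_2=\nu.$$
The belief at time 3 is one, so later agents play no role.

Write $U_n(\pi)=(1-\pi)\tilde U_n(r)$, where $r=\pi/(1-\pi)$. Then $\tilde U_2(r)=(f-\nu r)^+$. Put $G=w(r)/(w(r)+\nu r)$. The second agent takes action 1 with probability $G$ in state 1, and with probability $R=1-(1-G)/\nu$ in state 2. By (4),
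$$\tilde U_1(r)=\big[-r/\nu+(fR-\nu rG)^++(1-R)(f-\nu^2r)^+\big]^+\longrightarrow f-w(r)$$
as $\nu\to\infty$, for each $r>0$. The limit equals $f-1$ on $(0,r_-]$ and zero on $[r_+,\infty)$.

Since the first agent's posterior is nondecreasing in the action, (4) now gives
$$\lim_\nu D_0(z)\le-d_0z+(f-1)(1-z)\sum_{b<a}R_2(z,b),$$
$$\lim_\nu D_0(z')\ge-d_0z'+(f-1)(1-z')\sum_{b\le a}R_2(z',b).$$
Choose $d_0/(f-1)$ strictly between the two sides of (11), and then take $\nu$ large.

(b) Let $\varphi$ be smooth, with $\varphi=0$ on $(-\infty,0]$, $0\le\varphi'\le1+\gamma$, and $\varphi'=1+\gamma$ on $[1,\infty)$. Put $g_1=e^{-\varphi}/2$ and $g_2=1-g_1$. This agent is ordered, and both $-h_1$ and $h_2$ take values in $[0,1+\gamma]$.

Fix $\ell>0$ with $\varphi(\ell)>\ell$. Use the binary symmetric sensor with log-likelihood ratios $\pm L$, where $2L\ge\ell$. Let $z_0<1/2$ have log-odds $-L$. For $z\le z_0$ the action is uninformative, so $T(z,a)=z$. If $z$ has log-odds $\ell-L$, then $T(z,1)$ has log-odds
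$$\ell-L+\log\frac{e^{-\varphi(\ell)}+e^{-L}}{1+e^{-L-\varphi(\ell)}}.$$
Fix $L$ so large that this is less than $-L$.

An action changes the log-odds by at most $L$. Hence $T(\cdot,1)$ attains its minimum over $[z_0,1)$ at some $z_1>z_0$, with value $\underline\pi\in(0,z_0)$. The belief cannot leave $[\underline\pi,1]$. Put $\Delta=z_0-\underline\pi$ and $\bar\pi=\underline\pi+\Delta/2$. For small $\varepsilon$, choose $f/d$ so that $\pi^\circ=\underline\pi+\Delta/8$. Below $z_0-\varepsilon$, the belief rises deterministically, in steps between $\varepsilon/2$ and $\varepsilon$.

*Stopping is strictly optimal at $\bar\pi$.* Consider the sum in (6) along any path from $\bar\pi$. Positive terms occur only during visits to $[\underline\pi,\pi^\circ)$, and each visit contributes at most $\Delta^2/(32\varepsilon)+O(1)$. Before the first visit, and between any two visits, the belief must climb from $\bar\pi$ to $z_0-\varepsilon$. Each climb contributes at most $-3\Delta^2/(16\varepsilon)+O(1)$. For small $\varepsilon$, every nonempty partial sum is therefore at most the first term, $-3\Delta/8$. Thus $D(\bar\pi)<0$.

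*Continuing is strictly optimal at a larger belief.* Let $\hat\pi+\varepsilon(1-\hat\pi)=z_1$, so that $\hat\pi>\bar\pi$ for small $\varepsilon$. From $\hat\pi$, take one step. If the action is 2, stop. If it is 1, the belief is $\underline\pi$; continue until it reaches $\pi^\circ$. The expected sum in (6) is at least $-1+\sigma(z_1,1)\Delta^2/(256\varepsilon)$, which is positive for small $\varepsilon$.

The signs of $D$ at $0<\bar\pi<\hat\pi<1$ are therefore $+,-,+,-$. ∎

### D. Proof of Theorem 3

By (4), $D(\pi^\circ)=KU(z^\circ)\ge0$, so $\pi^*\ge\pi^\circ$. If equality holds, then $KU(z^\circ)=0$. Every possible posterior then lies in $\{U=0\}=[\pi^\circ,1]$.

Conversely, suppose that every possible posterior from $z^\circ$ is at least $\pi^\circ$. If $U_{n+1}^N$ vanishes on $[\pi^\circ,1]$, then $U_n^N(\pi^\circ)=0$ by (4), and $U_n^N$ vanishes on $[\pi^\circ,1]$ by monotonicity. Backward induction and $N\to\infty$ give $\pi^*=\pi^\circ$.

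For an affine agent, $\sigma(z,a)=zW_1(a)+(1-z)W_2(a)$, and
$$T(z,a)-z=v(z)\,\frac{W_1(a)-W_2(a)}{\sigma(z,a)},\qquad v(z)=\operatorname{Var}^z(\eta)=z^2(1-z)^2\int\frac{(B_1-B_2)^2}{\bar B_z}\,dy.\tag{12}$$
Since $v(z)\le\chi_Bz^2(1-z)$, we have $T(z,a)\ge z-\chi_Bz^2$. The first condition in (7) implies $\chi_B(z^\circ)^2\le z^\circ-\pi^\circ$, because $z^\circ=\varepsilon(f+d)/(d+f\varepsilon)$ and $z^\circ-\pi^\circ=\varepsilon d/(d+f\varepsilon)$.

Since also $v(z)\le z(1-z)$, we have $T(z,a)\ge\min\{z,zW_1(a)/\sigma(z,a)\}$. Under the second condition in (7), an action thus multiplies the odds by at least $1-\varepsilon$. Prediction multiplies them by at least $1/(1-\varepsilon)$, so the belief never decreases. ∎

### E. Proof of Theorem 4

Put $\delta=\varepsilon^{1/3}$ and $\tau_b=\inf\{n:\pi_n\ge b\}$ for $b<1$. Applying (5) to $\tau_b\wedge N$ shows that $\mathbb E\tau_b<\infty$. Write
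$$\mathsf D(\tau)=\mathbb E\sum_{n<\tau}\pi_n=\mathbb E(\tau-\tau^0)^+.$$
The false alarm probability is $1-\mathbb E\pi_\tau$, and (5) reads
$$\mathbb E\tau=\delta^{-3}(\mathbb E\pi_\tau-\pi_0)+\mathsf D(\tau).\tag{13}$$

*Step 1: a test function.* Differentiation gives $\psi'(t)=\int_0^\infty(1+t^3\xi/\kappa)^{-4/3}e^{-\xi}d\xi$. Hence
$$0<\psi'\le1,\qquad k^{-4}\psi'(t)\le\psi'(kt)\le\psi'(t)\quad(k\ge1).\tag{14}$$
With $w=\kappa t^{-3}$ we also have $\psi(t)=\kappa^{1/3}e^w\int_w^\infty\xi^{-1/3}e^{-\xi}d\xi$. Differentiating this gives
$$\frac{t^4}{3\kappa}\psi'(t)=t-\psi(t).\tag{15}$$
In particular $\psi'(t)\le3\kappa t^{-3}$, so $m-\psi$ is integrable on $(0,\infty)$. Define
$$F(\pi)=\delta^{-1}\int_0^{\pi/\delta}(m-\psi(t))\,dt.$$
Then $F=O(1/\delta)$ uniformly, and $F''(\pi)=-\delta^{-3}\psi'(\pi/\delta)$.

*Step 2: its drift.* Let $z=\pi+\varepsilon(1-\pi)$. Taylor's theorem gives, uniformly in $\pi$,
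$$F(z)-F(\pi)=\delta\big(m-\psi(z/\delta)\big)+O(\delta\pi+\varepsilon).\tag{16}$$

Let $S(z)=\sum_a\sigma(z,a)(T(z,a)-z)^2$. By (12) and dominated convergence, $v(z)/z^2\to\chi_B$ as $z\to0$. Therefore
$$S(z)/z^4\to\chi_B^2\chi_W=\frac{2}{3\kappa},\qquad T(z,a)-z=O(z^2).$$
On $(0,1)$, the function $S$ is continuous and positive, $S(z)/z^4$ is bounded, and $T(z,a)/z$ is bounded above and away from zero.

The posterior has mean $z$. Taylor's theorem with Lagrange remainder, followed by (14) and (15), thus gives
$$KF(z)-F(z)=-(1+\omega)\frac{z^4}{3\kappa\delta^3}\psi'(z/\delta)=-(1+\omega)\big(z-\delta\psi(z/\delta)\big).\tag{17}$$
Here $|\omega|\le\bar\omega(z)$, where $\bar\omega$ is bounded, does not depend on $\varepsilon$, and tends to zero as $z\to0$.

Fix $b<1$ and $\gamma>0$. For $z\le(1+b)/2$ we have $z\bar\omega(z)\le\gamma z/2+CS(z)$, with $C=C(b,\gamma)$. Add (16) and (17), and use $0\le z-\delta\psi(z/\delta)\le z$. For all small $\varepsilon$ and all $\pi<b$, we obtain
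$$|KF(z)-F(\pi)-(m\delta-\pi)|\le\gamma(\pi+\delta)+CS(z).$$

Since $\mathbb E[\pi_{n+1}^2\mid\pi_n=\pi]\ge\pi^2+S(z)$, the expected sum of $S(z)$ along the whole path is at most one. Summing up to any stopping time $\tau\le\tau_b$, from any $\pi_0$, gives
$$\big|\mathbb EF(\pi_\tau)-F(\pi_0)-m\delta\,\mathbb E\tau+\mathsf D(\tau)\big|\le\gamma\big(\mathsf D(\tau)+\delta\,\mathbb E\tau\big)+C.\tag{18}$$
Substitute (13) and multiply by $\delta^2$. Taking $\gamma=1/4$ shows that $\delta^2\mathsf D(\tau)$ is bounded. Since $\gamma$ is arbitrary, it follows that
$$\delta^2\mathsf D(\tau)=m(\mathbb E\pi_\tau-\pi_0)+o(1),\quad\text{uniformly in $\pi_0$ and $\tau\le\tau_b$.}\tag{19}$$

*Step 3: parts (c) and (d).* Let $\pi_0=0$, and let $\tau$ have finite delay. Then $\mathsf D(\tau)\ge\mathsf D(\tau\wedge\tau_b)$ and $\mathbb E\pi_{\tau\wedge\tau_b}\ge\mathbb E\pi_\tau-(1-b)$. Since $b<1$ is arbitrary, (19) gives
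$$\delta^2\mathsf D(\tau)\ge m\,\mathbb E\pi_\tau-o(1)$$
uniformly in $\tau$. This proves the lower bounds in (c) and (d).

For the upper bound in (c), use $\tau=0$, or use $\tau_b$ and let $b\to1$ after $\varepsilon\to0$. For (d), fix $b>1-\zeta$, and let $N$ be the least integer with $\mathbb E\pi_{\tau_b\wedge N}\ge1-\zeta$. By (5), this expectation is at most $1-\zeta+\varepsilon$. Apply (19) to $\tau_b\wedge N$.

*Step 4: part (b).* Fix $\pi_0<b<1$. By (19), the saving from using $\tau_b$ instead of stopping at once is
$$f(\mathbb E\pi_{\tau_b}-\pi_0)-d\,\mathsf D(\tau_b)=d\,\delta^{-2}\big[(\theta-m)(\mathbb E\pi_{\tau_b}-\pi_0)+o(1)\big].$$
If $\theta>m$, this is positive for small $\varepsilon$. Hence $\pi^*>\pi_0$ eventually.

*Step 5: part (a).* Fix $0<t_0<t_1$. Start at $\pi_0=t_0\delta$, and let $\tau=\tau_{t_1\delta}$. The steps up to time $\tau$ are $O(\delta^2)$, so $\pi_\tau=t_1\delta+O(\delta^2)$. By (5), $\delta^2\mathbb E\tau\to t_1-t_0$, and hence $\mathsf D(\tau)=O(1/\delta)$. Since $\pi^\circ/\delta\to\theta$ and $\gamma$ in (18) is arbitrary,
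$$\delta\,\mathbb E\sum_{n<\tau}(\pi^\circ-\pi_n)\longrightarrow\int_{t_0}^{t_1}(\theta-\psi(t))\,dt.\tag{20}$$

If $t_1<\psi^{-1}(\theta)$, the limit is positive. By (6), $\pi^*>t_0\delta$ eventually.

Now let $t_0>\psi^{-1}(\theta)$, so that the limit is negative. Suppose that $\pi^*\ge t_1\delta$. Then it is optimal to continue until $\tau$, and
$$(d+f\varepsilon)\,\mathbb E\sum_{n<\tau}(\pi^\circ-\pi_n)=U(\pi_0)-\mathbb EU(\pi_\tau)\ge0,$$
because $U$ is nonincreasing. This contradicts (20) for small $\varepsilon$, so $\pi^*<t_1\delta$ eventually. In both cases, let $t_0$ and $t_1$ approach $\psi^{-1}(\theta)$. ∎

### F. Proof of Theorem 5

We first show that $K$ preserves continuous convex functions. It fixes affine functions and is a contraction in the supremum norm. It therefore suffices to treat $F(\pi)=(c-\pi)^+$ with $c\in[0,1]$. Since $T(z,a)$ is nondecreasing in $a$,
$$KF(z)=\max_{0\le j\le A}\mathbb E^z\varphi_j(\eta),\qquad\varphi_j(\eta)=(c-\eta)\sum_{a\le j}\Gamma_a(\eta).$$
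By (1), $\varphi_j$ is an affine function plus
$$\Big(\sum_{a\le j}\big(W_2(a)-W_1(a)\big)\Big)\,\frac{\nu\eta(\eta-c)}{1+(\nu-1)\eta}.$$
The coefficient is nonnegative because of the ordering of the actions. The fraction has second derivative $2\nu(1+(\nu-1)c)/(1+(\nu-1)\eta)^3>0$. Thus $\varphi_j$ is convex.

Now $\mathbb E^z\varphi_j(\eta)=\int\bar B_z\,\varphi_j(zB_1/\bar B_z)\,dy$. The integrand is the perspective of a convex function, evaluated at an affine function of $z$. So it is convex in $z$, and so is $KF$. Backward induction in (4) and $N\to\infty$ show that $U$ is convex. Hence $V$ is concave.

In (3), $c_\alpha\in[0,1)$ decreases with $\alpha$. Thus $\beta$ is nondecreasing in $\alpha$ and nonincreasing in $\phi$. If $\hat\beta\le\beta$, the agent with parameter $\hat\beta$ is obtained from the agent with parameter $\beta$ by keeping the action with probability $\hat\beta/\beta$, and otherwise drawing it uniformly.

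With concavity established, the Blackwell argument of [1, Theorem 4] applies. The posterior after the garbled action is a conditional expectation of the original posterior. Jensen's inequality gives $\hat KF\le KF$ for convex $F$, and induction in (4) gives $\hat U\le U$. Hence $\hat V\ge V$. Also $\{U=0\}\subseteq\{\hat U=0\}$, so $\hat\pi^*\le\pi^*$. ∎
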